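\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\first}{first}

\begin{document}
\title{\textbf{The Deterministic Round Complexity of Task Completion\\ under Any Number of Faults}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{Task Completion} problem, $n$ fully connected synchronous nodes must complete $M$ tasks of $R$ rounds each, although up to $f$ nodes crash. For $f=\alpha n$ with constant $\alpha\in(0,1)$, Fischer and Gelles gave a deterministic congested-clique algorithm that takes $O(R\lceil M/n\rceil\log n)$ rounds. We show that for $M\ge n$ the deterministic round complexity in their model is
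\[
(1+o(1))\left(\frac{RM}{(1-\alpha)n}+(R+1)\frac{\log n}{\log\log n}\right).
\]
We also determine the complexity, up to a constant factor, for \emph{every} $f<n$. It is $\Theta(R\min\{M,\lceil M/(n-f)\rceil+\rho\})$, where $\rho$ solves $M^{-1/\rho}+(1-f/n)^{1/\rho}=1$. A single algorithm attains this bound without knowing~$f$.

Our algorithms use a \emph{priority schedule}, a table of permutations whose existence we prove by the probabilistic method. A monotonicity argument reduces every fault pattern to one in which the faulty nodes are silent from the start. Consequently, the upper bounds persist when the faulty nodes also lose messages and restart, provided that an uninterrupted execution of a task still completes it.
\end{abstract}

\section{Introduction}

A network of $n$ reliable nodes can finish $M$ independent unit tasks in $\lceil M/n\rceil$ rounds. When $f$ nodes may crash, two further costs appear. The first is lost capacity, since the $n-f$ survivors may have to do all the work. The second arises near the end of the computation. An adversary can repeatedly crash exactly the nodes that work on a few chosen tasks, and each time the network must discover the loss and reassign those tasks. Discovery is itself difficult. A node that crashes while broadcasting reaches only some of its neighbors, so the survivors disagree about what remains to be done.

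This paper determines what these costs amount to for deterministic algorithms in the congested clique~\cite{LPPP05}, where messages have $O(\log n)$ bits.

\paragraph{Task Completion and Prior Work.}
The problem, also called \emph{Do-All}, goes back to Dwork, Halpern, and Waarts~\cite{DHW98}. Most of the literature takes $R=1$ and measures \emph{work}, the total number of steps of all nodes. Chlebus, G\k{a}sieniec, Kowalski, and Schwarzmann~\cite{CGKS17} gave a nonconstructive deterministic algorithm with work $O(M+n\log^2 n)$. The known lower bound is $\Omega(M+n\log n/\log\log n)$~\cite{CK04,GRS04}, and perfect load balancing matches it. Chlebus and Kowalski~\cite{CK04} showed this for a constant fraction of crashes. Georgiou, Russell, and Shvartsman~\cite{GRS04} obtained tight work bounds as a function of~$f$ when an oracle gives the nodes a common view.

The round complexity was recently studied by Fischer and Gelles~\cite{FG26}, whose paper is the closest to ours. Their main theorem is a deterministic congested-clique algorithm, with no oracle, that tolerates $\alpha n$ crashes for a known constant $\alpha<1$ and takes $O(R\lceil M/n\rceil\log n)$ rounds. They also reprove the lower bound of $\Omega(\log n/\log\log n)$ rounds for $M=n$ and $R=1$.

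Our first result gives the complexity in this setting, including its leading constant.

\begin{theorem}\label{thm:intro-sharp}
Fix $\alpha\in(0,1)$. For $M\ge n$ and $R\ge1$, the deterministic round complexity of task completion in the congested clique with up to $\alpha n$ crashes is
\[
(1+o(1))\left(\frac{RM}{(1-\alpha)n}+(R+1)\frac{\log n}{\log\log n}\right),
\]
where $o(1)$ tends to $0$ as $n\to\infty$, uniformly in $M$ and $R$.
\end{theorem}

Thus $n$ unit tasks take $(2+o(1))\log n/\log\log n$ rounds. The factor $R+1$ reflects the model of~\cite{FG26}, in which a task is guaranteed to be complete only after its executor survives all $R$ rounds. With an oracle the factor becomes~$R$ (Observation~\ref{obs:oracle}). For $n$ unit tasks, a common view is therefore worth a factor of exactly $2+o(1)$.

Our second result removes the restriction on the number of faults. Here even optimal work bounds say little about time. For example, if $M=n-f=\sqrt n$, then dividing the work by the number of survivors gives a bound of at least $\sqrt n$ rounds, whereas the answer is $\Theta(\log n)$. The relevant parameter is the positive solution $\rho=\rho(n,M,f)$ of
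\begin{equation}\label{eq:rho}
M^{-1/\rho}+\left(1-\frac fn\right)^{1/\rho}=1,
\end{equation}
with $\rho=0$ if $M=1$ or $f=0$. For $M=n$, it is asymptotic to $1/\delta$ when $f=n^{1-\delta}$ and to $\log n/\log\log n$ when $f=\alpha n$. For $M=n-f=\sqrt n$ it equals $\frac12\log_2 n$.

\begin{theorem}\label{thm:intro-all}
For all sufficiently large $n$, all $M,R\ge1$, and all $0\le f<n$, the deterministic round complexity of task completion in the congested clique with up to $f$ crashes is
\[
\Theta\left(R\cdot\min\left\{M,\ \left\lceil\frac{M}{n-f}\right\rceil+\rho\right\}\right).
\]
One algorithm, which is not given $f$, attains the upper bound for all $f$ simultaneously. The lower bound holds even with an oracle and unbounded messages.
\end{theorem}

The upper bounds in both theorems hold for a wider class of faults. The $f$ faulty nodes may lose any of their incoming and outgoing messages, and may crash and restart repeatedly. For this extension we keep the assumption that a task is completed whenever its executor does not crash during the execution.

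The results have two limitations. First, our tables are not explicit, and neither are the covering families of~\cite{FG26}. Second, we do not determine the leading constant when $f/n\to1$. In that range, as $n$ and the minimum in Theorem~\ref{thm:intro-all} grow, our upper and lower bounds differ by a factor of at most $2(1+1/R)+o(1)$.

\subsection{Our Techniques}

\paragraph{Priority schedules and prefix reports.}
The algorithm proceeds in steps. For each step, every node has a publicly known permutation of the tasks. The node executes the first task in this permutation that it does not know to be complete. It then broadcasts one number, the length of the longest prefix of the permutation that it knows to be complete.

Choosing tasks by permutations is a classical idea~\cite{AW97,CGKS17}. Letting a short message vouch for a large, publicly known set of tasks is an idea we take from~\cite{FG26}. There the set is fixed by a guess of the number of remaining tasks, and the guess shrinks by a constant factor per iteration. A prefix needs no guess, so our algorithm advances as quickly as the faults allow.

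\paragraph{Inconsistent views and monotonicity.}
If a task comes first in a set, it also comes first in every subset that contains it. This property is familiar from consistent hashing~\cite{KLLPLL97}. It implies that additional knowledge can only lengthen a node's report. Hence every execution makes at least as much progress as the one in which the faulty nodes never speak, and in that execution all correct nodes have the same view. The adversary's only remaining choice is the set $G$ of correct nodes.

\paragraph{A balls-into-bins process.}
For a fixed $G$ and random permutations, a step throws $n-f$ balls into the remaining tasks and deletes those that are hit. We need this process to end in time except with probability about $1/\binom nf$. Let $x=M^{-1/r}$. To last for $r$ steps, the process can retain an $x$-fraction of the tasks in each step. A given node avoids all retained tasks with probability $(1-x)^r$. So the adversary can expect to find $n-f$ such nodes only if $(1-x)^r\ge1-f/n$, that is, only if $r\le\rho$. Section~\ref{sec:schedules} proves a tail bound that agrees with this calculation, up to a factor of $1+\eps$ and the time needed for the bulk of the tasks.

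\paragraph{Lower bounds.}
We use the standard adversary that protects the least loaded tasks~\cite{KS92,GRS04}, with set sizes chosen according to~\eqref{eq:rho}. To obtain the factor $R+1$, the adversary lets every crashing node deliver all of its last messages. The crash is then invisible for one round, during which the survivors may commit to the wrong tasks.

\subsection{Other Related Work}
Chlebus, De Prisco, and Shvartsman~\cite{CDS01} bound the work of Do-All with restarts under reliable multicast. Gossip-based algorithms that limit the number of messages appear in~\cite{GKS05}; we do not try to limit this number. Kowalski and Shvartsman~\cite{KS05} use permutations under bounded message delays. Byzantine nodes, which our algorithms do not tolerate, are treated in~\cite{FGRS05}.

\subsection{Paper Outline}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:schedules} defines priority schedules and proves that fast ones exist, and Section~\ref{sec:algorithm} turns them into algorithms. Section~\ref{sec:lower} proves the lower bounds and derives Theorems~\ref{thm:intro-sharp} and~\ref{thm:intro-all}. Elementary estimates for $\rho$ are proved in Appendix~\ref{app:technical}.

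\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$ and, throughout, $s=n-f$.

\subsection{Network, Faults, and the Congested Clique Model}
The nodes are $1,\dots,n$, and they know $n$, $M$, and $R$. In each synchronous round, a node may send $O(\log n)$ bits to every other node. What a node does in a round is determined by its state at the end of the previous round.

A node that \emph{crashes} in a round takes no part in later rounds. The adversary chooses which of its messages from that round are delivered, possibly all or none. Our lower bounds use crashes only.

Our upper bounds allow \emph{benign faults}. A benignly faulty node may crash, and may lose any incoming or outgoing messages, as in the general omission model~\cite{PT86}. After a crash it may restart in its initial state, knowing the round number. The other nodes are \emph{correct}: they never crash, and messages between them are always delivered.

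\subsection{The Task Completion Problem}
The tasks are labeled by $[M]$. A node works on at most one task per round, and an \emph{execution} of a task occupies $R$ consecutive rounds. Following~\cite{FG26}, tasks are \emph{independent} and \emph{idempotent}, so they may be executed in any order, concurrently, and repeatedly. They are also \emph{executor-safe}: an execution completes its task if the executor does not crash in any of the $R$ rounds. Under benign faults we assume this for faulty executors as well, which is automatic for tasks that do not use the network. If the executor does crash in one of the $R$ rounds, the adversary may leave the task incomplete.

An algorithm \emph{finishes} once all tasks are complete and all correct nodes have halted. In the lower bounds, tasks are black boxes whose execution conveys no information. An \emph{oracle}, when present, tells all nodes at the end of each round which tasks are incomplete and which nodes have crashed.

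\subsection{The Parameter \texorpdfstring{$\rho$}{rho}}
Let $M\ge2$ and $1\le f<n$. The left side of~\eqref{eq:rho} increases from $0$ to $2$ with $\rho$, so $\rho$ is well defined. We use the notation
\[
a=\ln M,\qquad b=\ln(n/s),\qquad g(r)=-r\ln\bigl(1-M^{-1/r}\bigr)\ \ (r>0),\qquad g(0)=0 .
\]

\begin{lemma}\label{lem:rho}\leavevmode
\begin{enumerate}
\item $g(r)/r$ is positive and increasing for $r>0$, and $g(\rho)=b$.
\item If $0\le r\le r'$ and $r'\ge1$, then $g(r')-g(r)\le(r'-r)(1+\ln(2r'))$.
\item $\rho\le2\max\{a,b\}$.
\item $\rho=(1+o(1))\,a/\ln(a/b)$ as $a/b\to\infty$.
\end{enumerate}
\end{lemma}

For all $M\ge1$ and $0\le f<n$ we abbreviate
\[
\Phi=RM/s+(R+1)\rho .
\]

\section{Priority Schedules}\label{sec:schedules}
For $W\subseteq[M]$ and a permutation $\pi$ of $[M]$, let $\first(W,\pi,B)$ consist of the first $B$ elements of $W$ in the order $\pi$, or of all of $W$ if $|W|<B$.

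\begin{definition}\label{def:schedule}
A \emph{priority schedule} specifies, for every step $i\ge1$, a batch size $B_i\ge1$ and permutations $\pi_{i,1},\dots,\pi_{i,n}$ of $[M]$. The \emph{elimination process} of a nonempty set $G\subseteq[n]$, started from $W_1\subseteq[M]$, is
\[
W_{i+1}=W_i\setminus\bigcup_{v\in G}\first(W_i,\pi_{i,v},B_i).
\]
For $W_1=[M]$, let $\tau(G)$ be the least $i$ with $W_{i+1}=\emptyset$, and let $D(G)=\sum_{i=1}^{\tau(G)+1}(B_iR+1)$.
\end{definition}

Each step removes at least one task while any remain. Hence $\tau(G)\le M$, and only the first $M+1$ steps of a schedule matter. This section proves the following two lemmas.

\begin{lemma}\label{lem:exist-all}
For every $\eps\in(0,1/10]$ there is a constant $C$ such that, for all $n$ and $M$, some schedule with all $B_i=1$ satisfies
\[
\tau(G)\le(1+9\eps)(M/s+\rho)+C
\]
for every $0\le f<n$ and every $G$ of size $s=n-f$.
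\end{lemma}

\begin{lemma}\label{lem:exist-sharp}
For every $\alpha\in(0,1)$ and $\eps\in(0,1/10]$ there is a constant $C$ such that, for all $n$, $M$, and $f\le\alpha n$, some schedule satisfies $D(G)\le(1+9\eps)\Phi+CR$ for every $G$ of size $s$ and every $R\ge1$.
\end{lemma}

\subsection{The Elimination Process with Random Permutations}
In this subsection $M\ge2$ and $1\le f<n$. The set $G$, of size $s$, and the starting set $W_1$ are fixed, and the permutations are independent and uniformly random. By independence, each lemma can also be applied from a later step, conditioned on the earlier steps.

The first lemma says that little effort is duplicated while many tasks remain. Put $K_\eps=(2e)^{2/\eps}$.

\begin{lemma}\label{lem:bulk}
Let $B_1=\dots=B_I=B$ and $N=IsB$, and suppose that $|W_1|\le k\le N$. For every $K\ge1$,
\[
\Pr\bigl(|W_i|>KsB\text{ for all }i\le I\bigr)\le2^NK^{-(N-k)}.
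\]
In particular, if $\eps\in(0,1]$ and $N\ge(1+\eps)k$, then $\Pr(|W_{I+1}|>K_\eps sB)\le e^{-N}$.
\end{lemma}
\begin{proof}
Give each step $sB$ slots, $B$ for each node of $G$. In a step with $|W_i|>KsB$, fill the slots by revealing the elements of $\first(W_i,\pi_{i,v},B)$ in order, one node after another. Call a slot \emph{wasted} if its task was already revealed in that step. In all other steps, no slot is wasted.

A revealed task is uniform among at least $|W_i|-B+1$ tasks, of which at most $(s-1)B$ were revealed by other nodes. Since $K(s-1)B\le KsB-B<|W_i|-B+1$, a slot is wasted with probability at most $1/K$, conditioned on all earlier slots. So any $j$ specified slots are all wasted with probability at most $K^{-j}$.

On the event in the lemma, the slots that are not wasted contain distinct elements of $W_1$. Hence at least $N-k$ slots are wasted. A union bound over the at most $2^N$ sets of slots proves the first claim. For the second, $N-k\ge\eps N/2$, so the bound is at most $2^N(2e)^{-N}$.
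\end{proof}

The second lemma is useful when few tasks remain.

\begin{lemma}\label{lem:tail}
Let $r\ge1$, $B_1=\dots=B_r=1$, and $W_1\ne\emptyset$. For every $\lambda\in(0,1)$,
\[
\Pr\bigl(|W_{r+1}|\ge\lambda|W_1|\bigr)\le(r+1)^{|W_1|}\bigl(1-\lambda^{1/r}\bigr)^{sr}.
\]
In particular, $\Pr(W_{r+1}\ne\emptyset)\le(r+1)^{|W_1|}e^{-s\,g(r)}$.
\end{lemma}
\begin{proof}
A chain $W_1=X_1\supseteq\dots\supseteq X_{r+1}$ is determined by the last set containing each task. So there are at most $(r+1)^{|W_1|}$ chains. Fix one with $|X_{r+1}|\ge\lambda|W_1|$, and let $x_i=|X_{i+1}|/|X_i|$, so that $\prod_i x_i\ge\lambda$.

The process follows this chain only if, for all $i\le r$ and $v\in G$, the first element of $X_i$ under $\pi_{i,v}$ lies outside $X_{i+1}$. This has probability $\prod_i(1-x_i)^s$. Two applications of the AM--GM inequality give
\[
\Bigl(\prod_i(1-x_i)\Bigr)^{1/r}\le1-\frac1r\sum_ix_i\le1-\lambda^{1/r}.
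\]
Summing over the chains proves the first claim. The second follows by taking $\lambda=1/M$.
\end{proof}

We now combine the two lemmas. To allow a union bound over all sets $G$, we aim for failure probability $O(e^{-\Lambda})$, where
\[
\Lambda=\ln\binom nf+\min\{s,f\}+2 .
\]
The inequality $\binom nj\le(en/j)^j$, applied with $j=s$ and $j=f$, gives
\begin{equation}\label{eq:Lambda}
\Lambda\le s(b+4)\qquad\text{and}\qquad\Lambda\le f\bigl(\ln(n/f)+4\bigr).
\end{equation}

\begin{lemma}\label{lem:main}
For every $\eps\in(0,1/10]$ there is $u_0$, depending only on $\eps$, with the following property. Suppose that all $B_i=1$, that $|W_1|\le k\le\min\{M,f\lceil M/n\rceil\}$, and that $u=\max\{u_0,\rho,\eps M/s\}$. With probability at least $1-3e^{-\Lambda}$, the process reaches the empty set within
\[
(1+\eps)k/s+(1+9\eps)u
\]
steps.
\end{lemma}
\begin{proof}
Choose $x_0\in(0,1/2]$, depending only on $\eps$, such that
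\begin{equation}\label{eq:x0}
4z\bigl(\ln(1/z)+4\bigr)\le\tfrac12\min\bigl\{\eps,\,z^{1/(1+\eps)}\bigr\}\qquad\text{for all }0<z\le x_0 .
\end{equation}
Each inequality below that is asserted for large $u$ involves only $u$ and $\eps$, and is ensured by the choice of $u_0$. Let $x=M^{-1/u}$. Since $u\ge\rho$, Lemma~\ref{lem:rho}(1) gives
\begin{equation}\label{eq:bg}
b\le g(u)=-u\ln(1-x).
\end{equation}

\medskip\noindent\emph{Case 1: $x\le x_0$.}
Let $\phi=f/n$. By~\eqref{eq:bg}, $\phi\le b\le2xu$. We claim that
\[
\Lambda/s\le4xu\bigl(\ln(1/x)+4\bigr).
\]
If $\phi\ge1/2$, then $b\ge\ln2$, and~\eqref{eq:Lambda} gives $\Lambda/s\le7b\le14xu$. If $\phi<1/2$, it gives $\Lambda/s\le2\phi(\ln(1/\phi)+4)$. This expression increases with $\phi$ on $(0,1]$, so we may replace $\phi$ by $\max\{\phi,x\}$, which lies in $[x,2xu]$. The claim follows. By~\eqref{eq:x0},
\begin{equation}\label{eq:smallLambda}
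2\Lambda\le\eps su\qquad\text{and}\qquad2\Lambda\le su\,x^{1/(1+\eps)} .
\end{equation}
We follow the process through three stages, stopping if it becomes empty.

First, run $I=\lceil(1+\eps)k/s+\eps u\rceil$ steps. By Lemma~\ref{lem:bulk}, at most $\min\{k,K_\eps s\}$ tasks remain, except with probability $e^{-Is}\le e^{-\Lambda}$.

Second, run $r=\lceil\eps u\rceil$ steps and apply Lemma~\ref{lem:tail} with $\lambda=u^{-3}$. For large $u$ we have $\lambda^{1/r}\ge1/2$. So the number of tasks drops by a factor of $u^3$, except with probability
\[
(r+1)^{K_\eps s}\,2^{-sr}\le e^{-sr/2}\le e^{-\Lambda},
\]
where the first inequality holds for large $u$. Also, for large $u$, we have $k\le f(u/\eps+1)\le fu^2$ and $K_\eps\le u^2$. Hence at most $\min\{s,f\}/u\le\Lambda/u$ tasks now remain.

Third, run $r'=\lceil(1+\eps)u\rceil$ steps. For large $u$ we have $\ln(r'+1)\le u$. By~\eqref{eq:smallLambda},
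\[
s\,g(r')\ge sr'M^{-1/r'}\ge su\,x^{1/(1+\eps)}\ge2\Lambda .
\]
By Lemma~\ref{lem:tail}, some task survives with probability at most $e^{\Lambda}e^{-2\Lambda}=e^{-\Lambda}$.

The three stages take at most $(1+\eps)k/s+(1+3\eps)u+3$ steps, which is within the stated bound for large $u$.

\medskip\noindent\emph{Case 2: $x>x_0$.}
In this case we bound the delays of the early and late steps jointly. Let
\[
K=u^{1-\eps},\qquad u'=(1+7\eps)u,\qquad T=\lceil k/s+(1+8\eps)u\rceil .
\]
For large $u$, the number $T$ is within the stated bound, and $T\le2u/\eps$ because $k/s\le u/\eps$. Let $\theta$ be the number of steps $i$ with $|W_i|>Ks$. For $0\le I\le T$, let $A_I$ be the event that $\min\{\theta,T\}=I$ and $W_{T+1}\neq\emptyset$. Fix $I$ and put
\[
E=\max\{0,\ I-k/s-\eps u\},\qquad r=T-I,\qquad\text{so that }E+r\ge u' .
\]

We have $\Pr(\theta\ge I)\le K^{-sE}$. This is trivial if $E=0$. Otherwise Lemma~\ref{lem:bulk} gives the bound $2^{Is}K^{-\eps su}K^{-sE}$, and $2^T\le K^{\eps u}$ for large $u$. If $I<T$, the event $\theta=I$ depends only on the first $I$ steps and implies $|W_{I+1}|\le Ks$. Applying Lemma~\ref{lem:tail} to the remaining $r$ steps gives
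\begin{equation}\label{eq:AI}
\Pr(A_I)\le(T+1)^{Ks}\exp\bigl(-s\,[E\ln K+g(r)]\bigr).
\end{equation}
This also holds for $I=T$, since $g(0)=0$.

Next we show that $E\ln K+g(r)\ge(1-2\eps)g(u')$. If $r\ge u'$, this follows because $g$ is increasing. If $r<u'$, we use $E\ge u'-r$ and the inequality $\ln K\ge(1-2\eps)(1+\ln(2u'))$, valid for large $u$. Lemma~\ref{lem:rho}(2) then gives $E\ln K\ge(1-2\eps)(g(u')-g(r))$, which suffices.

By~\eqref{eq:bg}, $g(u)\ge\max\{b,x_0u\}$. Together with Lemma~\ref{lem:rho}(1), this yields
\[
(1-2\eps)g(u')\ge(1-2\eps)(1+7\eps)g(u)\ge(1+3\eps)g(u)\ge b+3\eps x_0u .
\]
Finally, $(K+1)\ln(T+1)+4\le3\eps x_0u$ for large $u$. Summing~\eqref{eq:AI} over $I$, we obtain
\[
\Pr(W_{T+1}\ne\emptyset)\le(T+1)^{Ks+1}e^{-s(b+3\eps x_0u)}\le e^{-s(b+4)}\le e^{-\Lambda}.\qedhere
\]
\end{proof}

\subsection{Constructing the Schedules}
Say that node $v$ \emph{owns} the tasks congruent to $v$ modulo $n$. Both schedules begin by letting every node do its own tasks. Once the tasks owned by $G$ are removed, at most
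\[
k=\min\bigl\{f\lceil M/n\rceil,\ M-s\lfloor M/n\rfloor\bigr\}
\]
tasks remain, and
\begin{equation}\label{eq:static}
\lceil M/n\rceil+k/s\le M/s+1 .
\end{equation}
If $f=0$ or $M=1$, this opening phase removes every task, and both lemmas are immediate. So assume $f\ge1$ and $M\ge2$.

\begin{proof}[Proof of Lemma~\ref{lem:exist-all}]
For $i\le\lceil M/n\rceil$, let $\pi_{i,v}$ begin with the task $(i-1)n+v$, if it exists. These steps remove all tasks owned by $G$. Choose all later permutations independently and uniformly. By Lemma~\ref{lem:main} and~\eqref{eq:static}, a fixed $G$ satisfies
\[
\tau(G)\le(1+\eps)(M/s+1)+(1+9\eps)(u_0+\rho+\eps M/s)\le(1+9\eps)(M/s+\rho)+C,
\]
except with probability $3e^{-\Lambda}$. The probability that some $G$ fails is at most
\[
\sum_{f=1}^{n-1}3e^{-\min\{f,n-f\}-2}\le\frac{6e^{-2}}{e-1}<\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist-sharp}]
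Let $B_1=\lceil M/n\rceil$, and let $\pi_{1,v}$ begin with the tasks owned by $v$. All later permutations are independent and uniform. Put
\[
B=\lceil1/\eps\rceil,\qquad I=\left\lceil\frac{(1+\eps)k+3n}{sB}\right\rceil .
\]
Steps $2,\dots,I+1$ have batch size $B$, and all later steps have batch size~$1$. In this proof, implicit constants depend only on $\alpha$ and $\eps$.

Fix $G$. By Lemma~\ref{lem:bulk}, at most $k'=\min\{k,K_\eps sB\}$ tasks remain after step $I+1$, except with probability $e^{-3n}\le e^{-\Lambda}$. Note that $k'/s=O(1)$. By Lemma~\ref{lem:main}, applied with $k'$, the process ends within $(1+9\eps)(\rho+\eps M/s)+O(1)$ further steps, except with probability $3e^{-\Lambda}$. Since $4\binom nfe^{-\Lambda}<1$, some schedule succeeds for all $G$ of size $s$.

As $n/s=O(1)$, we have $I(BR+1)\le(1+\eps)^2Rk/s+O(R)$. Using~\eqref{eq:static},
\[
D(G)\le(1+\eps)^2RM/s+(R+1)(1+9\eps)(\rho+\eps M/s)+O(R).
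\]
This is at most $(1+9\eps)\Phi+O(R)$, because $(1+\eps)^2+2\eps(1+9\eps)\le1+9\eps$.
\end{proof}

\section{A Deterministic Task-Completion Algorithm}\label{sec:algorithm}
We now prove the upper bounds.

\begin{theorem}\label{thm:upper}
Let $\eps>0$.
\begin{enumerate}
\item There is $C=C(\eps)$ such that, for all $n\ge C$ and all $M,R\ge1$, one deterministic congested-clique algorithm has the following guarantee for every $f<n$. If at most $f$ nodes are benignly faulty, it finishes within
\[
(R+1)\bigl((1+\eps)\min\{M,\ M/s+\rho\}+C\bigr)\quad\text{rounds.}
\]
\item For every $\alpha\in(0,1)$ there is $C=C(\alpha,\eps)$ such that, for all $n\ge C$, all $M,R\ge1$, and every given $f\le\alpha n$, some deterministic congested-clique algorithm finishes within $(1+\eps)\Phi+CR$ rounds if at most $f$ nodes are benignly faulty.
\end{enumerate}
\end{theorem}

\subsection{Algorithm Description}
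Both parts use Algorithm~\ref{alg:main}, with different schedules. All nodes hold the same schedule, for instance the lexicographically first one that satisfies the relevant lemma of Section~\ref{sec:schedules}.

Each node maintains the set $U$ of tasks that it does not know to be complete. Step $i$ consists of $B_iR$ rounds of work and one round of reports. The reports therefore do not compete for bandwidth with the tasks. A node that restarts sets $U=[M]$ and joins at the beginning of the next step.

\begin{algorithm}[ht]
\caption{Task completion with prefix reports (code for node $v$)}\label{alg:main}
\begin{algorithmic}[1]
\State $U\gets[M]$
\For{$i=1,\dots,M+1$}
  \State $S\gets\first(U,\pi_{i,v},B_i)$
  \State Spend $B_iR$ rounds executing the tasks of $S$ in turn, idling in any unused rounds.
  \State $U\gets U\setminus S$ \label{line:own}
  \State $p\gets$ the length of the longest prefix of $\pi_{i,v}$ that is disjoint from $U$
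  \State Broadcast $p$. If $p=M$, halt.
  \For{each value $p_w$ received from a node $w$}
    \State Remove the first $p_w$ tasks of $\pi_{i,w}$ from $U$. \label{line:others}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{lemma}\label{lem:analysis}
If $G$ is a nonempty set of correct nodes, then Algorithm~\ref{alg:main} finishes within $D(G)$ rounds.
\end{lemma}

We first show that no node is ever mistaken about a completed task, and then compare the views of the correct nodes with the elimination process.

\begin{lemma}\label{lem:sound}
At all times and for every node, correct or faulty, each task outside $U$ is complete.
\end{lemma}
\begin{proof}
We use induction on time. The claim holds initially and after a restart. A task removed in line~\ref{line:own} has just been executed without a crash. A task removed in line~\ref{line:others} was outside the sender's set $U$ when the report was sent. Finally, a node halts early only when its set is empty. All tasks are then complete, so halting cannot interfere with an execution that is still needed.
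\end{proof}

Let $U_{i,v}$ be the set held by a correct node $v$ at the start of step $i$, with $U_{i,v}=\emptyset$ if $v$ has halted. Let $W_1=[M],W_2,\dots$ be the elimination process of $G$.

\begin{lemma}\label{lem:dominate}
For every step $i$ and every correct node $v$, we have $U_{i,v}\subseteq W_i$.
\end{lemma}
\begin{proof}
The claim holds for $i=1$. Assume it for $i$. Since $U_{i+1,v}\subseteq U_{i,v}$, it suffices to show that no task $\ell\in W_i\setminus W_{i+1}$ belongs to $U_{i+1,v}$. Choose $w\in G$ with $\ell\in\first(W_i,\pi_{i,w},B_i)$.

If $w$ halted before step $i$, then it broadcast $M$, and the set of every correct node is already empty. Otherwise, let $P$ be the prefix of $\pi_{i,w}$ that ends with $\ell$. It contains at most $B_i$ elements of $W_i$, and hence at most $B_i$ elements of $U_{i,w}$. Node $w$ executes all of the latter in step $i$, so its report is at least $|P|$. Thus $w$, and every other correct node that has not halted, removes $\ell$ from its set if it was there.
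\end{proof}

\paragraph{Proof of Lemma~\ref{lem:analysis}:}
By Lemma~\ref{lem:dominate}, every correct node has $U=\emptyset$ after step $\tau(G)$. By Lemma~\ref{lem:sound}, all tasks are then complete. Every correct node that is still running halts in step $\tau(G)+1$, which ends in round $D(G)$.\qed

\subsection{Completing the Proof of Theorem~\ref{thm:upper}}
It is enough to prove the bounds with $1+O(\eps)$ in place of $1+\eps$, for $\eps\le1/10$. Let $G$ be any set of $s$ correct nodes.

If $M\le2n^2$, a report has $O(\log n)$ bits. Part~1 then follows from Lemmas~\ref{lem:exist-all} and~\ref{lem:analysis} and the bound $\tau(G)\le M$. Part~2 follows from Lemmas~\ref{lem:exist-sharp} and~\ref{lem:analysis}.

If $M>2n^2$, let $h=\lfloor M/n^2\rfloor$ and split the tasks into $M'=\lceil M/h\rceil$ bundles of at most $h$ tasks. Treat each bundle as one task of $R'=hR$ rounds. Then $n^2\le M'\le2n^2$ and $hM'\le(1+n^{-2})M$. Moreover, $M'/s\ge n$, whereas $\rho(n,M',f)=O(\log n)$ by Lemma~\ref{lem:rho}(3). For large $n$, the bounds just proved are therefore at most
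\begin{align*}
(1+O(\eps))(R'+1)M'/s&\le(1+O(\eps))(R+1)M/s &&\text{in part 1,}\\
(1+O(\eps))R'M'/s&\le(1+O(\eps))RM/s &&\text{in part 2.}
\end{align*}
Since $M/s\le\min\{M,M/s+\rho\}$ and $RM/s\le\Phi$, the theorem follows.\qed

\section{Lower Bounds on the Round Complexity}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1)$. Consider any deterministic algorithm that solves task completion with up to $f<n$ crashes. It may know $f$ and use messages of any size.
\begin{enumerate}
\item Even with an oracle, its worst-case number of rounds is at least
\[
R\cdot\max\bigl\{\lceil M/s\rceil,\ (1-\eps)\min\{M,\rho\}-C\bigr\},\qquad C=C(\eps).
\]
\item If there is no oracle and $f\le\alpha n$ with $\alpha\in(0,1)$, its worst-case number of rounds is at least $(1-\eps)\Phi-CR$, where $C=C(\alpha,\eps)$.
\end{enumerate}
\end{theorem}

Throughout this section, the adversary lets every execution that is interrupted by a crash fail.

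\subsection{Any Number of Crashes}
\begin{lemma}\label{lem:chain}
Let $M\ge k_0>k_1>\dots>k_r\ge1$ be integers with $\prod_{j=1}^r(1-k_j/k_{j-1})\ge s/n$. With at most $f$ crashes, the adversary can keep some task incomplete for $rR$ rounds, even if the nodes have an oracle.
\end{lemma}
\begin{proof}
Divide time into epochs of $R$ rounds. Before epoch $j$, the adversary holds a set $S_{j-1}$ of $k_{j-1}$ incomplete tasks. Let $S_j$ consist of the $k_j$ tasks of $S_{j-1}$ on which the fewest nodes work in the first round of the epoch. In that round, the adversary crashes all nodes that work on $S_j$.

Every execution that ends during the epoch occupies its first round, so the tasks of $S_j$ stay incomplete. By averaging, at most a $k_j/k_{j-1}$ fraction of the live nodes crash. Hence at least $n\prod_j(1-k_j/k_{j-1})\ge s$ nodes survive all $r$ epochs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
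Crashing $f$ nodes at the start forces $R\lceil M/s\rceil$ rounds. For the other bound, we may assume that $\min\{M,\rho\}$ is large in terms of $\eps$. Let $x=M^{-1/\rho}$, so that $(1-x)^\rho=s/n$.

Suppose first that $\rho+1\le M^\eps$. Take $r=\lfloor(1-\eps)\rho\rfloor$, $k_r=1$, and $k_{j-1}=\lceil k_j/x\rceil$. Then
\[
k_0\le\sum_{j=0}^rx^{-j}\le(r+1)x^{-r}\le M^{\eps}M^{1-\eps}=M.
\]
The product in Lemma~\ref{lem:chain} is at least $(1-x)^r\ge s/n$.

Now suppose that $\rho+1>M^\eps$. As $\rho$ is large,
\[
1-x\le\frac a\rho\le\frac{\ln(\rho+1)}{\eps\rho}\le\rho^{-(1-\eps)},
\]
and so $s/n\le\rho^{-(1-\eps)\rho}$. Take $r=\lfloor(1-\eps)\min\{M,\rho\}\rfloor-1$ and $k_j=r+1-j$. The product equals $1/(r+1)!\ge\rho^{-r}\ge s/n$.

In both cases, Lemma~\ref{lem:chain} gives the bound.
\end{proof}

\subsection{The Leading Constant}
\begin{lemma}\label{lem:hidden}
Suppose there is no oracle, and at least $q^r$ tasks are incomplete at the end of round $t$, for integers $q\ge2$ and $r\ge0$. With at most $2nr/q$ further crashes, the adversary can keep some task incomplete through round $t+r(R+1)$.
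\end{lemma}
\begin{proof}
Let $r\ge1$, and let $S$ be a set of $q^r$ incomplete tasks. By induction, it suffices to keep $|S|/q$ of them incomplete through round $t+R+1$ with at most $2n/q$ crashes.

Consider the continuation in which no further node crashes. List the pairs $(v,\ell)$ such that node $v$ works on task $\ell$ in round $t+1$ or round $t+2$ of that continuation. There are at most $2n$ pairs. So some set $S'\subseteq S$ of size $|S|/q$ accounts for at most $2n/q$ of them. The adversary crashes the nodes of these pairs in round $t+1$, and delivers all of their messages from that round.

At the end of round $t+1$, every surviving node has the same state as in the continuation without crashes. Hence no survivor works on $S'$ in round $t+1$ or $t+2$. An execution that ends in one of the rounds $t+1,\dots,t+R+1$ starts by round $t+2$, and so occupies one of those two rounds. Therefore all tasks of $S'$ stay incomplete.
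\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
It is enough to obtain a factor of $1-O_\alpha(\eps)$. Let $C_1$ be large in terms of $\alpha$ and $\eps$. If $\rho\le\eps M/s+C_1$, then $\Phi\le(1+2\eps)RM/s+2C_1R$, and part~1 suffices. So assume that $\rho>\eps M/s+C_1$. In particular, $M\ge2$ and $f\ge1$.

Since $b\le\ln(1/(1-\alpha))$, Lemma~\ref{lem:rho}(3) gives $a\ge\rho/2$. Thus $a$ and $a/b$ are both large. Let $m=\min\{M,n\}$. We have $M/m\le\max\{1,M/s\}\le2a/\eps$, and hence $\ln m\ge(1-\eps)a$.

The adversary keeps $\lfloor\eps f\rfloor$ crashes in reserve and uses the others at the start. This leaves $n'\le(1+\eps/(1-\alpha))s$ live nodes. It then waits for $JR$ rounds, where
\[
J=\left\lfloor\frac{M-m}{n'}\right\rfloor\ge\left(1-\frac{\eps}{1-\alpha}\right)\frac Ms-\frac1{1-\alpha}-1 .
\]
At most $Jn'$ tasks are completed in this time, so at least $m$ remain.

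Now apply Lemma~\ref{lem:hidden} with $q=\lceil2an/(\eps f)\rceil\ge3$ and $r=\lfloor\ln m/\ln q\rfloor$. Since $r\le a$, this takes at most $\eps f$ crashes, which the reserve covers. From $b\le f/s\le f/((1-\alpha)n)$ we get
\[
\ln q\le\ln(a/b)+O_{\alpha,\eps}(1)\le(1+\eps)\ln(a/b).
\]
By Lemma~\ref{lem:rho}(4), $\rho\le(1+\eps)a/\ln(a/b)$. Therefore $r\ge(1-3\eps)\rho-1$. Some task is still incomplete after
\[
JR+r(R+1)\ge(1-O_\alpha(\eps))\Phi-O_\alpha(R)
\]
rounds.
\end{proof}

\paragraph{Completing the Proofs of Theorems~\ref{thm:intro-sharp} and~\ref{thm:intro-all}.}
Theorem~\ref{thm:intro-all} follows from the first parts of Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\eps=1/2$.

For Theorem~\ref{thm:intro-sharp}, take $f=\lfloor\alpha n\rfloor$, so that $b$ tends to a positive constant. If $n\le M\le n\ln^2n$, Lemma~\ref{lem:rho}(4) gives $\rho=(1+o(1))\log n/\log\log n$. If $M>n\ln^2n$, then both $\rho\le2\ln M$ and $\log n/\log\log n$ are $o(M/n)$. In either case $\Phi$ is asymptotic to the stated expression, and $\Phi/R\to\infty$. The second parts of Theorems~\ref{thm:upper} and~\ref{thm:lower} now give the result, since $\eps$ is arbitrary.\qed

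\medskip
The same arguments measure the value of an oracle.

\begin{observation}\label{obs:oracle}
With an oracle, Theorem~\ref{thm:intro-sharp} holds with $R$ in place of $R+1$.
\end{observation}
\begin{proof}
For the upper bound, drop the report rounds from Algorithm~\ref{alg:main}, and let $U$ be the set of incomplete tasks supplied by the oracle. As in Lemma~\ref{lem:dominate}, $U\subseteq W_i$ at the start of step $i$. The schedule of Lemma~\ref{lem:exist-sharp} works for every $R$. Dividing its bound by $R$ and letting $R\to\infty$ gives $\sum_{i\le\tau(G)+1}B_i\le(1+9\eps)(M/s+\rho)+C$. The algorithm takes at most $R$ times this many rounds.

For the lower bound, replace the epochs of Lemma~\ref{lem:hidden} by the $R$-round epochs in the proof of Lemma~\ref{lem:chain}, with $k_j=q^{r-j}$. Each costs at most $n/q$ crashes. The proof of Theorem~\ref{thm:lower}(2) then yields $(J+r)R$ rounds, with the same estimates for $J$ and $r$.
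\end{proof}

\appendix
\section{Additional Technical Proofs}\label{app:technical}
\begin{proof}[Proof of Lemma~\ref{lem:rho}]
(1) The quantity $M^{-1/r}$ lies in $(0,1)$ and increases with $r$. Hence $g(r)/r=-\ln(1-M^{-1/r})$ is positive and increasing. Equation~\eqref{eq:rho} says that $1-M^{-1/\rho}=e^{-b/\rho}$, that is, $g(\rho)=b$.

(2) The function $g$ is continuous at $0$. For $0<t\le r'$ and $z=a/t$,
\[
g'(t)=-\ln(1-e^{-z})+\frac{z}{e^z-1}.
\]
The second term is at most $1$. The first is at most $\ln(2r')$, because $M\ge2$ and $r'\ge1$ give $1-e^{-z}\ge1-2^{-1/r'}\ge1/(2r')$. Integrating from $r$ to $r'$ proves the claim.

(3) If $\max\{a,b\}/\ln2$ is substituted for $\rho$, both terms on the left of~\eqref{eq:rho} are at least $1/2$. So $\rho\le\max\{a,b\}/\ln2\le2\max\{a,b\}$.

(4) Let $z=a/\rho$. When $a\ge b$, equation~\eqref{eq:rho} implies $e^{-z}\le1/2$. Hence $b/\rho=-\ln(1-e^{-z})$ lies between $e^{-z}$ and $2e^{-z}$, and so $ze^z/2\le a/b\le ze^z$. As $a/b\to\infty$, it follows that $z\to\infty$ and $z=(1+o(1))\ln(a/b)$.
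\end{proof}

\end{document}
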